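# A Cutting-Plane Method on Subspace Lattices and Minimization of Unified Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

S. Fujishige and S. Tanigawa (2013) proved a min-max relation for submodular functions on products of finite lattices and asked which dual objects and which lattices lead to a good characterization. We study this question for lattices of vector subspaces, which are exponentially large or infinite.

Our main result is a cutting-plane method on such lattices. Its cuts are affine functions of the dimension plus nonnegative combinations of rank functions, with integer coefficients. The number of cuts is polynomial in the dimension and in the binary length of the coefficients, independently of the field. We apply the method to *unified* submodular functions: functions on a product of subspace lattices that depend, monotonically, only on the position of each subspace relative to a given flag. We prove a min-max theorem for them. We also minimize any integer-valued unified function, given by a value oracle, over the subrepresentations of any quiver representation. The algorithm is deterministic. It takes polynomial time over finite fields and polynomially many field operations in characteristic zero. For a fixed cost function of the dimension vector, used together with linear costs, we obtain a dichotomy between submodularity and NP-hardness.

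2020 *Mathematics Subject Classification*: 90C27, 68Q25, 16G20.

Key words: submodular functions on lattices, cutting-plane method, min-max relation, noncommutative rank

## 1 Introduction

S. Fujishige and S. Tanigawa [9] derived a min-max relation for transversal submodular functions from the theorem of J. Edmonds [5]. It covers submodular functions on products of finite lattices, and in particular the functions on diamonds studied by F. Kuivinen [18]. They asked for dual polyhedra, and for further lattices, that give a good characterization.

Fujishige, Király, Makino, Takazawa and Tanigawa [8] later found a polynomial algorithm for diamonds, and the preprint [21] treats products of finite modular lattices. Such algorithms must depend on the number of elements of the factors. Indeed, the subspaces of $\mathbb F_q^2$ form a diamond. Give the value $0$ to its top and bottom, $-1$ to one hidden line, and $1$ to the other lines. This function is submodular, and finding its minimizer takes $\Omega(q)$ evaluations.

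For explicit functions on subspace lattices much more is possible. Ivanyos, Qiao and Subrahmanyam [15] compute the noncommutative rank, which is the minimum of such a function. Hamada and Hirai [11], Huszar [14], and Iwamasa, Oki and Soma [16] solve weighted versions, with bounds that depend polynomially on the absolute values of the weights. Hirai, Iwamasa, Oki and Soma [13] handle binary weights for Brascamp–Lieb polytopes of rank two. The related first-order methods of Hirai [12] and of Doğan, Sakabe and Walter [3] compute approximate solutions.

In this paper we give a counterpart, for subspace lattices, of the method by which Grötschel, Lovász and Schrijver [10] minimize a submodular set function given by an oracle. A query is a probability distribution on a chain of subspaces, and a cut is a function

$$\ell(X)=c_0+c\dim X+\sum_{a=1}^{r}w_a\dim B_aX\qquad(w_a>0),\tag{1}$$

where the $B_a$ are linear maps chosen by the oracle. These functions span a space of exponential or infinite dimension, so the ellipsoid method cannot be applied to them directly. We show that, for integer coefficients, polynomially many cuts nevertheless suffice (Theorem 4.2).

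As a consequence, every integer-valued unified submodular function can be minimized from a value oracle, under arbitrary constraints $MX_i\subseteq X_j$ (Theorem 5.1). This contains submodular set function minimization and the computation of the noncommutative rank. It also covers every submodular function of the dimension vector. On the way we minimize explicit functions (1) with binary weights (Corollary 3.5), which the method needs as a subroutine.

Several ideas are borrowed. Our supports are a discrete form of horospherical convexity (see [1, 12]). The pattern of rounding, solving and contracting goes back to Tardos [20]. The removal of a low-rank part in Lemma 3.4 was suggested by regularization arguments such as [19]. The smoothing in Section 4 combines the principal partition [7] with the perturbation argument of Kalai and Vempala [17].

Throughout, $K$ is a finite field or a field of characteristic zero. An algorithm is called *polynomial* if it uses polynomially many oracle calls, arithmetic operations and zero tests in $K$, and bit operations on the rational weights, which are written in binary. For finite $K$ this means polynomial time, with $\log|K|$ counted in the input size. For $K=\mathbb Q$ we claim no bound on the bit length of matrix entries. Algorithms are deterministic unless stated otherwise.

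Section 2 introduces unified functions and proves the min-max theorem. Section 3 shows how to shrink a lattice without losing near-minimizers. Section 4 gives the cutting-plane method, and Section 5 its implications.

## 2 A Min-Max Theorem for Unified Submodular Functions

Let $\mathcal L$ be a nonempty family of subspaces of $K^n$ closed under sum and intersection. A function $f$ on $\mathcal L$ is *submodular* if
$$f(X)+f(Y)\ge f(X+Y)+f(X\cap Y)\qquad(X,Y\in\mathcal L).$$

A function (1) with rational coefficients is called a *rank sum*, and we put $\|\ell\|=|c_0|+|c|+\sum_aw_a$. Rank sums are submodular, because $B(X+Y)=BX+BY$ and $B(X\cap Y)\subseteq BX\cap BY$.

A *support* of $f$ at a chain $\mathcal C\subseteq\mathcal L$ is a rank sum $\ell$ with $\ell\le f$ on $\mathcal L$ and $\ell=f$ on $\mathcal C$. A function with a support at every chain is submodular, as a support at $\{X\cap Y,\,X+Y\}$ shows.

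**Lemma 2.1.** *Let $f$ take finitely many values on $\mathcal L$. Let $\mathcal S$ be a family of supports of $f$ that contains a support at every chain. Then*
$$\min_{X\in\mathcal L}f(X)=\max_{\ell\in\operatorname{conv}\mathcal S}\ \min_{X\in\mathcal L}\ell(X).$$

(Proof) The inequality $\ge$ is clear.

We first reduce $\mathcal S$ to a finite family. Divide the chains into finitely many classes according to the dimensions and $f$-values of their members. Represent a chain by an invertible matrix whose initial columns span its members. Let $\ell$ be a support at $(C_i)$. For chains $(C_i')$ of the same class, consider the conditions $\dim B_aC_i'\ge\dim B_aC_i$ for all $a$ and $i$. They are Zariski open, and they imply
$$\ell(C'_i)\ge\ell(C_i)=f(C_i)=f(C'_i),$$
so that $\ell$ is a support at $(C_i')$. By Hilbert's basis theorem every subset of $K^{n\times n}$ is quasi-compact. Hence finitely many $\ell_1,\dots,\ell_s\in\mathcal S$ include a support at every chain.

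The vectors $(\ell_j(X))_j$ form a finite set. By linear programming duality there are $\ell\in\operatorname{conv}\{\ell_j\}$ and $X_1,\dots,X_N\in\mathcal L$, possibly repeated, with
$$\min_{\mathcal L}\ell=\max_j\frac1N\sum_i\ell_j(X_i).$$
Replacing two incomparable $X_i$ by their sum and intersection increases $\sum_i(\dim X_i)^2$ and increases none of the averages. We therefore reach a chain. Some $\ell_j$ equals $f$ on this chain, so $\min\ell\ge\min f$. □

Now let $K^n=V_1\oplus\dots\oplus V_m$ with $\dim V_i=n_i$. Let $\mathcal P$ be the product of the subspace lattices of the $V_i$, whose elements we write as $X=\bigoplus_iX_i$. Suppose that a complete flag $0=F_{i,0}\subset\dots\subset F_{i,n_i}=V_i$ is given for each $i$. Define
$$E=\{(i,t)\mid 1\le i\le m,\ 1\le t\le n_i\},$$
$$J(X)=\{(i,t)\in E\mid X_i\cap F_{i,t}\ne X_i\cap F_{i,t-1}\}.$$

We call $f:\mathcal P\to\mathbb Q$ *unified* if $f(X)=h(J(X))$ for a submodular set function $h$ on $E$ that satisfies
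$$h(S\cup\{(i,t)\})\le h(S\cup\{(i,t')\})\qquad(t<t';\ (i,t),(i,t')\notin S).\tag{2}$$
Condition (2) says that moving a subspace into a more special position does not increase its cost. A value oracle for $f$ gives one for $h$, by evaluation at coordinate subspaces.

If all $n_i=1$, every submodular set function is unified. If $n_i=2$, the $i$th factor is a diamond in which all atoms but one are treated alike. The name is taken from Kuivinen's unified vectors. On one diamond, the negative of a vector satisfying (K1) and (K2) of [9] is both a unified function and a rank sum.

Choose a basis $(b_e)_{e\in E}$ such that $b_{(i,1)},\dots,b_{(i,t)}$ span $F_{i,t}$ for all $i,t$. Choose also a maximal chain $\emptyset=S_0\subset\dots\subset S_n=E$. The *greedy vector* $z\in\mathbb Q^E$ is defined by $z(S_j)=h(S_j)-h(\emptyset)$ for all $j$. By [5], $h(\emptyset)+z(S)\le h(S)$ for all $S\subseteq E$.

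Sort the entries of $z$ as $z_1\ge\dots\ge z_n$, and let $Z_j$ consist of the first $j$ elements in this order. Let $\pi_S$ be the projection onto the coordinates in $S$ with respect to $(b_e)$. We call
$$\ell(X)=h(\emptyset)+z_n\dim X+\sum_{j<n}(z_j-z_{j+1})\dim\pi_{Z_j}X\tag{3}$$
a *greedy rank sum*. Denote by $\mathrm B(f)$ the convex hull of all greedy rank sums.

**Lemma 2.2.** *Let $f$ be unified. Every greedy rank sum is at most $f$ on $\mathcal P$. For any chain in $\mathcal P$, a polynomial algorithm finds a greedy rank sum that is a support at that chain. In particular, $f$ is submodular.*

(Proof) For $X\in\mathcal P$, the function $S\mapsto\dim\pi_SX$ is the rank function of a matroid on $E$. This matroid is a direct sum over $i$. By the matroid greedy algorithm, $\ell(X)=h(\emptyset)+z(I)$ for a base $I$ of maximum weight. For $S=\{(i,t')\mid t'>t\}$ we have
$$|I\cap S|\le\dim\pi_SX=\dim X_i-\dim(X_i\cap F_{i,t})=|J(X)\cap S|,$$
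with equality when $t=0$. Thus $J(X)$ is obtained from $I$ by raising second indices, one element at a time. By (2),
$$\ell(X)\le h(I)\le h(J(X))=f(X).$$

Given a chain, extend it to a maximal chain of $\mathcal P$. Any two complete flags of $V_i$ have a common adapted basis, which Gaussian elimination finds. So we can choose $(b_e)$ such that the $j$th member of the chain is spanned by $\{b_e\mid e\in S_j\}$ for a maximal chain $(S_j)$. This member has $J=S_j$, and $S_j$ is the only base of its matroid. Hence (3) equals $f$ on the chain. □

Lemmas 2.1 and 2.2 give the following.

**Theorem 2.3.** *For every unified function $f$ and every nonempty sublattice $\mathcal L$ of $\mathcal P$,*
$$\min_{X\in\mathcal L}f(X)=\max_{\ell\in\mathrm B(f)}\ \min_{X\in\mathcal L}\ell(X).$$

If all $n_i=1$, $\mathcal L=\mathcal P$ and $h(\emptyset)=0$, then $\mathrm B(f)$ is the base polyhedron of $h$ and this is Edmonds' theorem. In general $\mathrm B(f)$ consists of submodular minorants, whereas the polyhedron $\mathrm P'(\bar f)$ of [9] consists of supermodular ones.

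## 3 Shrinking a Lattice of Invariant Subspaces

All algebras below are algebras of linear operators that contain the identity, and they are stored as bases.

### 3.1 Small weights

We use the following result of Ivanyos, Qiao and Subrahmanyam [15, Theorem 1.5 and Corollary 1.7]. Given a linear space $\mathcal B$ of matrices, a polynomial algorithm finds

- a subspace $D$ maximizing $\dim D-\dim\mathcal BD$,
- a polynomially bounded integer $\delta\ge1$, and
- a matrix $\sigma\in\mathcal B\otimes K^{\delta\times\delta}$ with $\dim\ker\sigma=\delta(\dim D-\dim\mathcal BD)$.

Rectangular matrices are handled by padding with zeros. The next lemma is a standard consequence (cf. [14, 16]).

Let $A$ be an algebra on a space $Z$. Let $e_v\in A$ be orthogonal idempotents with sum $1$, and let $\eta_v$ be integers. For a submodule $Y$ put
$$\eta(Y)=\sum_v\eta_v\dim e_vY,\qquad Y^+=\bigoplus_{\eta_v>0}(e_vY)^{\eta_v},\qquad Y^-=\bigoplus_{\eta_v<0}(e_vY)^{-\eta_v}.$$

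**Lemma 3.1.** *If $\eta$ is written in unary, a polynomial algorithm finds a submodule $Y$ maximizing $\eta$, an integer $\delta\ge 1$, and a map $\sigma:(Z^+)^\delta\to(Z^-)^\delta$ with $\dim\ker\sigma=\delta\eta(Y)$. Every block $e_uZ\to e_vZ$ of $\sigma$ lies in $e_vAe_u$.*

(Proof) Let $\mathcal B$ be the space of all maps $Z^+\to Z^-$ with such blocks. Every submodule $Y$ satisfies $\mathcal BY^+\subseteq Y^-$. Conversely, for $D\subseteq Z^+$ let $Y$ be the submodule generated by the components of the vectors in $D$. Then $D\subseteq Y^+$ and $\mathcal BD=Y^-$. Hence $\max\eta=\max_D(\dim D-\dim\mathcal BD)$, and an optimal $D$ gives an optimal $Y$. □

### 3.2 Frames and normal forms

A *frame* consists of subspaces $L\subseteq U\subseteq K^n$, an algebra $A$ on $V=U/L$, and nonzero orthogonal idempotents $\varepsilon_1,\dots,\varepsilon_k\in A$ with sum $1$. We require that on each composition factor of the $A$-module $V$ some $\varepsilon_t$ acts as the identity, and we call $t$ the *type* of that factor. Every type occurs, since the rank of an idempotent is additive along a composition series. The choice $k=1$, $\varepsilon_1=1$ is always possible when $V\ne0$. When $V=0$ we have $k=0$.

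The *members* of the frame are the submodules of $V$, identified with subspaces between $L$ and $U$. For a member $X$ put
$$d(X)=(\dim\varepsilon_tX)_{t=1}^k.$$
Each coordinate of $d$ is a modular function on the members.

A second frame is *finer* if its members are members of the first and its triple $(-\dim V,\dim A,k)$ is lexicographically larger. A frame can be refined at most $n^4$ times in succession.

**Lemma 3.2.** *Given a frame and an idempotent $e\in A$, a polynomial algorithm finds either a finer frame with the same members, or a rational $\mu\in[0,1]^k$ such that $\dim eX=\mu\cdot d(X)$ for all members $X$.*

(Proof) Start with the chain $0\subseteq V$. For each factor $G$ of the chain and each $e'\in\{e,\varepsilon_1,\dots,\varepsilon_k\}$, use Lemma 3.1 to maximize the two functions
$$\pm(\dim G\cdot\dim e'Y-\dim e'G\cdot\dim Y)$$
over the submodules $Y$ of $G$. If a maximum is positive, then $0\ne Y\ne G$, and we use $Y$ to refine the chain. After fewer than $n$ refinements all maxima are zero. Then all composition factors $S$ of any one factor $G$ have the same *label*, consisting of the type of $S$ and the ratio $\dim eS/\dim S$.

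Let $k'\ge k$ be the number of labels. If $k'=k$, the ratio is a function $\mu_t$ of the type, and additivity gives $\dim eX=\mu\cdot d(X)$.

Suppose $k'>k$, and let $G_s$ be the direct sum of the factors with label $s$. Distinct $G_s$ have no common composition factor. Every simple module of a finite-dimensional algebra occurs as a composition factor of each faithful module, so the annihilators of the $G_s$ are pairwise comaximal. By the Chinese remainder theorem, some $a_s\in A$ acts as $1$ on $G_s$ and as $0$ on the others. We find it by solving linear equations.

For $s=1,\dots,k'$ in turn, put $r=1-\sum_{s'<s}\varepsilon'_{s'}$ and $b=ra_sr$. Let $\varepsilon'_s$ be the projection onto $\operatorname{im}b^n$ along $\ker b^n$. It is a polynomial in $b$ without constant term, so it lies in $A$ and is orthogonal to its predecessors. It acts as $1$ on $G_s$ and as $0$ on the others. The idempotent $1-\sum_s\varepsilon'_s$ then has rank zero. Thus the $\varepsilon'_s$ define a finer frame. □

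A linear map $B$ defined on $V$ *splits* if some $e\in A$ satisfies
$$Be=B,\qquad e(\ker B)=0.$$
This is a system of linear equations in $e$. A solution is an idempotent with $\ker e=\ker B$, so $\dim BX=\dim eX$.

On the members of a frame, a rank sum $\ell$ can be written as a rank sum on $V$. Replace each $B_a$ by the induced map $U/L\to B_aU/B_aL$ and adjust the constant. Apply Lemma 3.2 to the terms that split. We obtain either a finer frame with the same members, or an expression
$$g(X)=c_0+\theta\cdot d(X)+\sum_{a=1}^rw_a\dim B_aX,\qquad w_a>0,\ \text{ no }B_a\text{ splits}.\tag{4}$$
Any expression (4) with rational coefficients is called a *normal form*. We put
$$\omega(g)=\sum_aw_a,\qquad\Lambda(g)=\|\theta\|_\infty+\omega(g).$$
The normal form of $\ell$ has $\Lambda\le\|\ell\|$. Conversely, each normal form agrees with a rank sum on the members, since $\sum_t\dim\varepsilon_tX=\dim X$.

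### 3.3 Keeping the near-minimizers

We first show that if a direct sum of maps splits up to an error of small rank, then most of its summands split.

**Lemma 3.3.** *Let $P=\bigoplus_{j\in I}P_j$, where each $P_j$ is a linear map defined on $V$. Let $S$ be an $I\times I$ matrix over $A$, acting on $V^I$, with $S(\ker P)=0$ and $\operatorname{rank}(P-PS)\le\rho$. Then $P_j$ splits for all but at most $2n^2\rho$ indices $j$.*

(Proof) Consider the right $A$-module $N=\bigoplus_jP_jA$ and the surjection $\pi:A^I\to N$ given by $P$. Its kernel is $\bigoplus_jR_j$, where $R_j=\{a\in A\mid P_ja=0\}$. Left multiplication by $S$ vanishes on this kernel. It therefore equals $\psi\pi$ for a homomorphism $\psi:N\to A^I$.

The module $N'=(1-\pi\psi)N=(P-PS)A^I$ consists of maps from $V$ into $\operatorname{im}(P-PS)$. Thus $\dim N'\le n\rho$. The homomorphism
$$N\to A^I\oplus N',\qquad x\mapsto(\psi x,\ x-\pi\psi x)$$
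has the left inverse $(a,x')\mapsto\pi a+x'$. By the Krull–Schmidt theorem, $N$ has at most $n\rho$ nonprojective indecomposable summands, counted with multiplicity. So $P_jA\cong A/R_j$ is projective for all but at most $n\rho$ indices. For each of the remaining indices, $R_j=(1-e_j)A$ for an idempotent $e_j\in A$. Then $P_je_j=P_j$ and $\ker e_j=R_jV$.

Next, $\pi$ maps $(1-S)A^I$ onto $N'$. Hence $(1-S)A^I\subseteq\bigoplus_jR_j+D$ for a vector space $D\subseteq A^I$ of dimension at most $n\rho$. Evaluating on $V$ gives
$$\bigoplus_jR_jV\ \subseteq\ \ker P\ \subseteq\ (1-S)V^I\ \subseteq\ \bigoplus_jR_jV+DV.$$
Since $\dim DV\le n^2\rho$, we have $R_jV=\ker P_j$ for all but at most $n^2\rho$ indices. If $j$ avoids both exceptional sets, $e_j$ splits $P_j$. □

Put $\kappa=100n^6$. It is essential in Section 4 that $\kappa$ does not depend on the number of terms of $g$.

**Lemma 3.4.** *Given a frame with $V\ne0$ and a normal form $g$ with $\Lambda(g)>0$, a polynomial algorithm finds a finer frame that retains every member $X$ with*
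$$g(X)\le\min g+\Lambda(g)/\kappa.\tag{5}$$

(Proof) *Rounding.* Let $g$ be as in (4) and put $s=n(r+1)$. Drop $c_0$ and scale so that $\Lambda(g)=\kappa s$. Round all $\theta_t$ and $w_a$ up to integers, which increases each value by an amount in $[0,s]$. From now on $g$ denotes the rounded form, so
$$\Lambda(g)\ge\kappa s-1.\tag{6}$$
Put $\gamma=2s+1$, and call a member $X$ *good* if $g(X)<\min g+\gamma$. Every member that satisfied (5) is good.

Let $Z=V\oplus\bigoplus_aB_aV$. Equip it with the algebra generated by $A$, the projections onto the summands, and the maps $B_a:V\to B_aV$. Its submodules are the tuples $(X,(Y_a))$ in which $X$ is a member and $Y_a\supseteq B_aX$. All weights are now polynomially bounded, so Lemma 3.1 applied to $Z$ minimizes $g\pm\gamma\dim$.

*Trimming.* Let $N$ and $N'$ be the computed minimizers of $g+\gamma\dim$ and $g-\gamma\dim$. For good $X$,
$$-\gamma<g(X+N)-g(X)\le g(N)-g(X\cap N)\le-\gamma\dim\bigl(N/(X\cap N)\bigr),$$
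$$-\gamma<g(X\cap N')-g(X)\le g(N')-g(X+N')\le-\gamma\dim\bigl((X+N')/N'\bigr).$$
Hence $N\subseteq X\subseteq N'$. If $N\ne0$ or $N'\ne V$, we pass to $V/N$ or $N'$ with the induced algebra and are done.

Otherwise put $u=g+\gamma\dim$ and $\beta=2\gamma n$. Since $g(0)=0$, we have
$$u\ge0,\qquad u(V)\le\beta,\qquad u(X)\le\beta\ \text{ for good }X.\tag{7}$$

*New operators.* Take $\delta$ and $\sigma$ from the application of Lemma 3.1 that minimized $u$. For a member $X$, the $\delta$-fold positive and negative parts of $(X,(B_aX))$ have the form
$$X^+=\bigoplus_{i\in I^+}\varepsilon_{t(i)}X,\qquad X^-=\bigoplus_{j\in I^-}P_jX.$$
Each $P_j$ is some $\varepsilon_t$ or some $B_a$, and $B_a$ occurs $\delta w_a$ times. We have
$$\dim X^--\dim X^+=\delta u(X),\qquad\sigma X^+\subseteq X^-.$$
The map $\sigma:V^+\to V^-$ is injective because $\min u=0$. With $P=\bigoplus_jP_j$, it is the restriction to $V^+$ of $P\tilde\sigma$ for a matrix $\tilde\sigma$ over $A$.

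Let $\tau:V^-\to V^+$ be a linear left inverse of $\sigma$. Regard $T=\tau P$ as an $I^+\times I^-$ matrix over $\operatorname{End}V$. For $\phi\in(\operatorname{End}V)^*$, let $\phi(T)$ be the scalar matrix obtained by applying $\phi$ entrywise. Find a subspace $\Phi\subseteq(\operatorname{End}V)^*$ maximizing
$$(\delta\beta+1)\dim\Phi-\dim Y,\qquad\text{where }Y=\sum_{\phi\in\Phi}\operatorname{im}\phi(T).$$
Lemma 3.1 does this on $(\operatorname{End}V)^*\oplus K^{I^+}$, using the maps that send $\phi$ to the columns of $\phi(T)$. By optimality, $\Phi$ contains every $\phi$ with $\operatorname{rank}\phi(T)\le\delta\beta$. Comparison with $\Phi=0$ gives $\dim Y\le2\delta\beta n^2$. Let $A'$ be the algebra generated by $A$ and the annihilator $\Phi^\perp\subseteq\operatorname{End}V$.

We claim that every good $X$ is $A'$-invariant. Let $x\in X$, let $\xi\in V^*$ vanish on $X$, and put $\phi(b)=\xi(bx)$. By (7), the vectors $(c_j)\in K^{I^-}$ with $(c_jP_jx)_j\in\sigma X^+$ form a subspace of codimension at most $\delta\beta$. For these vectors $T(c_jx)_j\in X^+$, so $\phi(T)$ annihilates them. Hence $\phi\in\Phi$. Thus $\xi(bx)=0$ for all $b\in\Phi^\perp$, which proves the claim.

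*Progress.* It remains to prove $A'\ne A$, for then $A'$ with $k=1$ gives the required frame. Suppose $A'=A$.

Let $\Pi$ be a projection of $K^{I^+}$ with kernel $Y$, acting also on $V^{I^+}$. Since $\phi(\Pi T)=\Pi\phi(T)=0$ for $\phi\in\Phi$, the entries of $\Pi T$ lie in $\Phi^\perp\subseteq A$. Put
$$T'=\Bigl(\bigoplus_i\varepsilon_{t(i)}\Bigr)\Pi T,\qquad S=\tilde\sigma T'.$$
Both are matrices over $A$ that vanish on $\ker P$. Since $T$ has its image in $V^+$, we have $\operatorname{rank}(T-T')\le n\dim Y$. Moreover $\operatorname{rank}(1-\sigma\tau)=\delta u(V)\le\delta\beta$. The identity
$$P-PS=(1-\sigma\tau)P+\sigma(T-T')$$
therefore gives $\operatorname{rank}(P-PS)\le\rho:=3\delta\beta n^3$.

No $B_a$ splits, so Lemma 3.3 gives $\delta\omega(g)\le2n^2\rho$. That is, $\omega(g)\le6\beta n^5$.

For any member $X$, the map $P$ sends $X^{I^-}$ onto $X^-$, while $PS$ sends it into $\sigma X^+$. Hence $\delta u(X)\le\rho$, and so $0\le u\le3\beta n^3$ on all members. Comparing $u$ at the two ends of a composition factor of type $t$ gives
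$$|\theta_t+\gamma|\le3\beta n^3+\omega(g).$$
Consequently
$$\Lambda(g)\le\gamma+3\beta n^3+12\beta n^5\le16\beta n^5\le96\,sn^6,$$
which contradicts (6). □

**Corollary 3.5.** *A polynomial algorithm minimizes a given rank sum, or a given normal form, over the members of a frame.*

(Proof) Write the function as a rank sum and put it in normal form. If this produces a finer frame, start again on that frame. If $V=0$ or $\Lambda=0$, the function is constant on the members and we return one of them. Otherwise apply Lemma 3.4 and start again. No minimizer is lost, and there are at most $n^4$ refinements. Each round starts from the original coefficients, so their lengths do not accumulate. □

## 4 The Cutting-Plane Method

We run the ellipsoid method on the short vector $d(X)$. The parts of the cuts that are not linear in $d$ are accumulated until they either shrink the ellipsoid or allow an application of Lemma 3.4.

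### 4.1 Smoothing

A *weighted chain* $p$ is a rational probability distribution supported on a chain. We write $g(p)$ and $d(p)$ for expectations. Put $H=17n^2\kappa$.

Fix a frame and a normal form $g$. The function
$$m_g(\lambda)=\min_X\{g(X)+\lambda\dim X\}\qquad(\lambda\in\mathbb R)$$
is concave and piecewise linear, with slopes in $\{0,\dots,n\}$. Away from its breakpoints the minimizers have equal dimension and are closed under intersection. So there is a unique minimizer $X_g(\lambda)$.

We use the usual comparison principle. Suppose that submodular functions $g_1,g_2$ have unique minimizers $X_1,X_2$, and that $g_1-g_2$ is nondecreasing. Then $X_1\subseteq X_2$, because
$$g_1(X_1)-g_1(X_1\cap X_2)\ge g_2(X_1)-g_2(X_1\cap X_2)\ge g_2(X_1+X_2)-g_2(X_2)\ge0.$$
In particular, the $X_g(\lambda)$ form a chain.

For $\lambda$ uniform on $[0,H]$, let $p_g$ be the distribution of $X_g(\lambda)$ and let $\Psi(g)$ be the mean of $m_g(\lambda)$. The function $\Psi$ is concave in $g$, and
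$$\min g\le\Psi(g)\le\min g+nH.\tag{8}$$
Both $p_g$ and $\Psi(g)$ are computed exactly by $O(n)$ applications of Corollary 3.5. One repeatedly evaluates $m_g$ at the intersection of two known tangent lines, as in [6].

**Lemma 4.1.** *Let $g$ and $v$ be normal forms with $\Lambda(v)\le b$. Then*
$$\Psi(g+v)\ge\Psi(g)+v(p_g)-2nb^2/H.$$

(Proof) The functions $b\dim\pm v$ are nondecreasing. By the comparison principle, for almost all $\lambda$ both $X=X_g(\lambda)$ and $X'=X_{g+v}(\lambda)$ lie between $X_g(\lambda+b)$ and $X_g(\lambda-b)$. Let $\Delta(\lambda)$ be the difference of the dimensions of these two ends.

The route from $X$ to $X'$ through the lower end and the route through the upper end have total length $2\Delta(\lambda)$. Hence $|v(X)-v(X')|\le b\Delta(\lambda)$. It follows that
$$m_{g+v}(\lambda)\ge m_g(\lambda)+v(X')\ge m_g(\lambda)+v(X)-b\Delta(\lambda).$$
Since $\dim X_g(\lambda)$ is monotone with values in $[0,n]$, we have $\int\Delta(\lambda)\,d\lambda\le2bn$. Averaging over $[0,H]$ proves the lemma. □

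### 4.2 The procedure

Let $\mathcal L$ be the lattice of common invariant subspaces of given $n\times n$ matrices, and let $W$ be a positive integer. A *cut* for a weighted chain $p$ is a rank sum $\ell$ with integer coefficients such that
$$\|\ell\|\le W,\qquad\ell(p)\ge0.$$

For an ellipsoid $\mathcal E\subseteq\mathbb R^k$ with center $y$, put $\operatorname{wd}(\zeta)=\max_{x\in\mathcal E}\zeta\cdot(x-y)$. We use two facts from [10, Sections 3.3 and 4.3].

**(E1)** Given $\zeta\ne0$, the shallow-cut ellipsoid method replaces $\mathcal E$ by an ellipsoid containing
$$\{x\in\mathcal E\mid\zeta\cdot(x-y)\ge-\operatorname{wd}(\zeta)/(k+1)\}.$$
We call this *cutting with $\zeta$*. Starting from a ball of radius $R$, the volume falls below $r_0^k$ after a number of steps polynomial in $k$, $\log R$ and $\log(1/r_0)$. The encoding lengths of the ellipsoids are polynomial in the same parameters. For $k=1$ one uses intervals.

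**(E2)** A concave Lipschitz function with an evaluation oracle can be maximized over a rational box to a prescribed additive error. The time is polynomial in the encoding lengths of the box, the Lipschitz bound and the error.

Put
$$\alpha=\frac1{2nWH},\qquad r_0=\frac1{3nWH^2}.$$
The first frame has $L=0$, $U=K^n$, $k=1$, and the algebra generated by the given matrices. Its members are the elements of $\mathcal L$. Whenever a finer frame is found, the procedure restarts at Step 0 with that frame.

**Procedure Cut**

**Step 0:** If $V=0$, propose the only member with probability one, receive a cut, and stop. Otherwise let $\mathcal E$ be a ball of radius $O(n^2)$ containing $[-1,n+1]^k$.

**Step 1:** If $\operatorname{vol}\mathcal E<r_0^k$, stop. Otherwise let $y$ be the center of $\mathcal E$ and put $G\leftarrow0$.

**Step 2:** Find $\theta\in[-H^2-1,H^2+1]^k$ maximizing $\Psi(G+\theta\cdot(d-y))$ to within $\alpha^2/2$. Put $g\leftarrow G+\theta\cdot(d-y)$. If $\Lambda(g)\ge H^2$, go to Step 4.

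**Step 3:** Propose $p_g$ and receive a cut $\ell$. Put $\ell$ in normal form, restarting if this gives a finer frame. Let $\theta_\ell$ be its coefficient of $d$.

- (a) If $\omega(\ell)>0$, put $G\leftarrow G+\bigl(\ell-\theta_\ell\cdot(d-y)\bigr)/\omega(\ell)$ and go to Step 2.
- (b) If $\omega(\ell)=0$ and $\theta_\ell\ne0$, cut $\mathcal E$ with $-\theta_\ell$ and go to Step 1.
- (c) If $\omega(\ell)=0$ and $\theta_\ell=0$, stop.

**Step 4:** Put $\zeta=\theta-\sum_\ell\theta_\ell/\omega(\ell)$, summing over the cuts received since the last Step 1. If $\operatorname{wd}(\zeta)\le12n^2H$, apply Lemma 3.4 to $g$ and restart. Otherwise cut $\mathcal E$ with $\zeta$ and go to Step 1.

**Theorem 4.2.** *Whatever cuts it receives, Procedure Cut stops after a number of proposals bounded by a polynomial in $n$ and $\log W$. When it stops, every $X\in\mathcal L$ satisfies $\ell(X)\ge0$ for at least one of the cuts received. The procedure is polynomial in the size of the input, $\log W$, and the sizes of the cuts.*

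(Proof) *Termination.* In $G$ the coefficient of $d$ is zero, and each execution of Step 3(a) increases $\omega(G)$ by one. So at most $H^2$ proposals are made for one ellipsoid. By (E1), each frame sees polynomially many ellipsoids, and there are at most $n^4+1$ frames.

The function $G$ is a sum of at most $H^2$ normal forms whose coefficients have polynomial length. The function of $\theta$ in Step 2 is concave, with supergradient $d(p_g)-y$. Thus (E2) applies, and all steps are polynomial.

*Two estimates.* In Step 3 we have $\|\theta\|_\infty<H^2$, so any coordinate of $\theta$ can be changed by $\pm\alpha$ within the box. Lemma 4.1 and the choice of $\theta$ give
$$\alpha\,|d_t(p_g)-y_t|-2n\alpha^2/H\le\alpha^2/2.$$
Hence $\|d(p_g)-y\|_\infty\le\alpha$. Since $\|\theta_\ell\|_\infty\le W$,
$$|\theta_\ell\cdot(d(p_g)-y)|\le\frac1{2H}.\tag{9}$$

In Step 3(a), $\omega(\ell)$ is a positive integer. The function $v$ added to $G$ has $\Lambda(v)=1$, and (9) gives $v(p_g)\ge-1/(2H)$. The function $g+v$ is a candidate in the next Step 2. By Lemma 4.1, $\Psi(g)$ therefore decreases between the two executions of Step 2 by at most
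$$\frac1{2H}+\frac{2n}H+\frac{\alpha^2}2\le\frac{3n}H.$$
The first value of $\Psi(g)$ is at least $\Psi(0)-1=-1$. By (8), in Step 4 we have
$$\min g\ge-1-3nH-nH\ge-5nH.\tag{10}$$

*Correctness.* Suppose that some $X^*\in\mathcal L$ has $\ell(X^*)<0$ for every cut of the run. By integrality, $\ell(X^*)\le-1$. We show that $X^*$ is always a member of the current frame, and that $\mathcal E$ always contains the cube
$$Q=\{x\mid\|x-d(X^*)\|_\infty\le r_0\}.$$
The first assertion holds initially and is preserved by Lemma 3.2. The second holds for each ball chosen in Step 0.

If $\omega(\ell)=0$ in Step 3, then by (9),
$$\theta_\ell\cdot(d(X^*)-y)=\ell(X^*)-\ell(p_g)+\theta_\ell\cdot(d(p_g)-y)\le-\tfrac12.$$
This excludes case (c). Since $nWr_0\le1/2$, it also gives $\theta_\ell\cdot(x-y)\le0$ on $Q$. Thus case (b) retains $Q$.

In Step 4 we have $g=\sum_\ell\ell/\omega(\ell)+\zeta\cdot(d-y)$. Together with (10), this gives
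$$-5nH\le g(X^*)\le\zeta\cdot(d(X^*)-y).\tag{11}$$

Suppose $\operatorname{wd}(\zeta)\le12n^2H$. Since $d(X^*)\in\mathcal E$, (10) and (11) imply
$$g(X^*)-\min g\le17n^2H=H^2/\kappa\le\Lambda(g)/\kappa.$$
So Lemma 3.4 retains $X^*$.

Suppose instead $\operatorname{wd}(\zeta)>12n^2H$. We have $\|\zeta\|_\infty\le3WH^2$. By (11), every $x\in Q$ satisfies
$$\zeta\cdot(x-y)\ge-5nH-1\ge-6nH\ge-\operatorname{wd}(\zeta)/(k+1).$$
So $Q$ is retained.

Because $Q\subseteq\mathcal E$, the procedure cannot stop in Step 1. It cannot stop in Step 0 either, since the cut received there would give $\ell(X^*)\ge0$. This contradicts termination. □

**Theorem 4.3.** *Let $\mathcal L$ and $W$ be as above, and let $f:\mathcal L\to\mathbb Z$. Suppose that an oracle returns, for any chain in $\mathcal L$, a support $\ell$ of $f$ with integer coefficients and $\|\ell\|\le W$. Then a minimizer of $f$ is found by an algorithm polynomial in the size of the input, $\log W$, and the sizes of the supports.*

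(Proof) The oracle evaluates $f$, and $|f|\le nW$. For an integer $\gamma$ with $|\gamma|\le nW+1$, run Procedure Cut with the bound $3nW$. If a proposed chain contains some $X$ with $f(X)<\gamma$, return $X$. Otherwise answer with $\ell-\gamma$, where $\ell$ is a support at that chain. This is a cut.

If the procedure stops, Theorem 4.2 and $\ell\le f$ show that $f\ge\gamma$ on $\mathcal L$. Binary search on $\gamma$ finds a minimizer. □

## 5 Implications

### 5.1 Unified functions

A *quiver representation* consists of spaces $V_1,\dots,V_m$ and a list of linear maps $M:V_i\to V_j$. Loops and cycles are allowed. A *subrepresentation* is an $X\in\mathcal P$ with $MX_i\subseteq X_j$ for every listed map.

**Theorem 5.1.** *Let $f$ be a sum of an explicit integer rank sum and of integer-valued unified functions. Suppose that each unified function is given by its own flags and a value oracle, and is bounded in absolute value by a given integer $C$. Then $f$ can be minimized over the subrepresentations of a given quiver representation by an algorithm polynomial in the size of the explicit data and $\log C$.*

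(Proof) The subrepresentations are the subspaces of $K^n$ invariant under the listed maps and the projections onto the $V_i$. Lemma 2.2 supplies a support (3) for each unified summand, with integer coefficients and norm at most $7C$. A rank sum is its own support, and supports add. Apply Theorem 4.3. □

We return to the relation of Fujishige and Tanigawa. Let $K$ be finite, and let $f$ be as in Theorem 5.1, considered on all of $\mathcal P$, with $f(0)=0$. It is transversal submodular, the $i$th block being the set of nonzero subspaces of $V_i$. Their min-max theorem, restricted as in its proof to vectors constant on each block, reads
$$\min f=\max\Bigl\{\sum_iz_i\ \Big|\ z\in\mathbb R^m,\ z\le0,\ \sum_{i:X_i\ne0}z_i\le f(X)\ \ (X\in\mathcal P)\Bigr\}.\tag{12}$$

**Corollary 5.2.** *For such $K$ and $f$, one can test the feasibility of a rational $z$ in (12), and compute an optimal $z$, in polynomial time. Thus (12) is a good characterization, even when the blocks have exponential size.*

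(Proof) Theorem 4.3, applied inside $\bigoplus_{i\in I}V_i$, evaluates
$$F(I)=\min\{f(X)\mid X_i=0\text{ for }i\notin I\}.$$
By [9, Lemmas 2.1 and 2.3], $F$ is submodular, and $z\le0$ is feasible exactly when $z(I)\le F(I)$ for all $I$. Submodular set function minimization tests this. Since $F$ is nonincreasing, any greedy vector of $F$ is feasible, and its entries sum to $\min f$. □

### 5.2 Functions of the dimension vector

Let $\varphi$ be an integer-valued function on $\prod_i\{0,\dots,n_i\}$, and let $\chi_i$ denote the $i$th unit vector. Consider the diminishing returns condition
$$\varphi(x+\chi_i)+\varphi(x+\chi_j)\ge\varphi(x)+\varphi(x+\chi_i+\chi_j)\tag{13}$$
for all $i,j$, including $i=j$, whenever the four arguments lie in the domain.

Let $h(S)$ be the value of $\varphi$ at the vector counting the elements of $S$ with each first index. Then (13) says precisely that $h$ is submodular, and (2) holds with equality. So (13) implies that $X\mapsto\varphi(\dim X_1,\dots,\dim X_m)$ is unified. Conversely, if this function is submodular on $\mathcal P$, restriction to coordinate subspaces gives (13). Theorem 5.1 therefore applies to every integer-valued submodular function of the dimension vector, given only by a value oracle and a bound on its values.

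Now fix $K$ and $\varphi$. An instance of $\mathrm{Min}(\varphi)$ consists of a quiver representation and an objective to be minimized over its subrepresentations. The objective is an integer linear function of the dimensions plus positive integer multiples of copies of $\varphi$. Each copy is applied to a tuple of distinct vertices whose spaces have dimensions $n_1,\dots,n_m$.

**Theorem 5.3.** *If $\varphi$ satisfies (13), then $\mathrm{Min}(\varphi)$ has a polynomial algorithm. Otherwise it is NP-hard.*

(Proof) The first assertion follows from Theorem 5.1. Suppose that (13) fails at $x,i,j$ by an amount $\Delta>0$.

We can enforce $L\subseteq X_v\subseteq U$ at a vertex $v$. Add the inclusion $L\to V_v$ with a large negative weight on its source, and the quotient map $V_v\to V_v/U$ with a large positive weight on its target.

We can also tie such an $X_v$ to a variable $Y\subseteq K^s$, where $s=\dim U/L$. Add a map $\iota:K^s\to V_v$ onto a complement of $L$ in $U$, and a map $\pi:V_v\to K^s$ with $\pi\iota=1$ and $\pi L=0$. These force $X_v=L\oplus\iota Y$. Thus we may use the restriction of $\varphi$ to any sub-box of its domain.

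If $i\ne j$, we obtain the cost $\Delta\,y\,y'$, up to affine terms, on two variables $y,y'\in\{0,1\}$. For a graph, the minimum of $\sum_{uv}y_uy_v-\sum_vy_v$ is minus its independence number. So the problem is NP-hard.

If $i=j$, twice the restricted function equals, up to affine terms, the function of $Y\subseteq K^2$ that is $-\Delta$ on lines and $0$ elsewhere. A large multiple forces $Y$ to be a line. Given a graph with three terminals, take such a variable $Y_v$ for each vertex and fix the terminals to three distinct lines. For each edge $uv$, add a copy of $K^2$ of weight one, with identity maps from $u$ and $v$. It contributes $\dim(Y_u+Y_v)$, which is $1$ if $Y_u=Y_v$ and $2$ otherwise. Up to a known constant, the optimum is the size of a minimum three-terminal cut. Computing this is NP-hard [2]. □

### 5.3 Generic ranks

Theorem 4.3 also applies to functions that are not presented as unified ones. For a linear space $\mathcal B$ of matrices with $n$ columns, put $r_{\mathcal B}(X)=\max_{B\in\mathcal B}\dim BX$. This is the generic rank, in the sense of Edmonds [4], of $\mathcal B$ restricted to $X$.

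**Corollary 5.4.** *Let $K$ have characteristic zero. Given bases of matrix spaces $\mathcal B_j$, positive integers $w_j$ and an integer $c$, a randomized polynomial algorithm minimizes $c\dim X+\sum_jw_jr_{\mathcal B_j}(X)$ over all subspaces of $K^n$, with probability at least $2/3$.*

(Proof) Any choice of $B_j\in\mathcal B_j$ gives a rank sum below the objective. Choose the coordinates of $B_j$ independently and uniformly from $\{1,\dots,N\}$. Given a chain, apply the Schwartz–Zippel lemma to one minor for each member. It shows that $\dim B_jX=r_{\mathcal B_j}(X)$ along the whole chain, except with probability at most $n^2/N$. Theorem 4.3 asks for polynomially many supports. With fresh choices at each call, a polynomially large $N$ makes all of them correct with probability at least $2/3$. □

## 6 Concluding Remarks

Taking submodular rank sums as dual objects gives both a min-max theorem and a cutting-plane method on subspace lattices, with a number of cuts independent of the size of the field. The example in Section 1 shows that some information beyond values is necessary. For unified functions, knowledge of the flags is enough.

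The algorithm is weakly polynomial, and we have made no attempt to reduce its large exponent. We do not know whether the number of cuts can be made independent of $W$, or whether condition (2) can be dropped for submodular functions that depend only on $J(X)$. Our results make no assertion about general $k$-submodular functions.
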